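# Finite-Sample Validity of Gaussian Monte Carlo Thresholds for Quadratic Scan Statistics With Arbitrary Genotype Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the Monte Carlo threshold of the quadratic scan (Q-SCAN) procedure controls the family-wise error rate when the variants far outnumber the subjects. The threshold is simulated from a normal distribution, with the error variance replaced by an estimate. In a sequencing study the genotypes can span the whole residual space, and the effect of this replacement need not vanish as the sample grows. We show that for a normally distributed trait the threshold is nevertheless conservative, for every genotype matrix and every collection of windows. Let $\nu$ be the residual degrees of freedom. If the residual sum of squares is divided by $\nu-2$, the result holds for all $\nu\ge3$ and all levels up to $1/6$. With the usual divisor $\nu$, it holds for $\nu\ge1500$ and all levels up to $0.05$, and it fails at levels above $0.0833$. We also give an asymptotically sharp condition for a general divisor, which covers the maximum likelihood estimator. The results follow from a comparison, with constant one, between the Gaussian and the spherical measure of an arbitrary convex set. They therefore apply to every score test with a convex acceptance region.

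## 1 Introduction

Whole genome sequencing studies measure tens of millions of variants, most of them rare, on a few thousand subjects. A single rare variant carries little information, so variants are tested in regions. Li, Liu and Lin (2017) proposed the Q-SCAN procedure, which computes a standardized sum of squared score statistics for every window in a range of lengths. The windows overlap and the variants are in linkage disequilibrium (LD). The threshold is therefore obtained by simulating the scores from a normal distribution with their estimated covariance. Normal calibration of this kind is common in genetics (Lin 2005; Conneely and Boehnke 2007; Li et al. 2019).

The usual justification is that the estimated covariance is consistent. For a genome scan this is not enough. After the error variance is estimated, the standardized residual vector is uniform on a sphere, whereas the simulation draws it from a normal distribution. The two laws are close on subspaces whose dimension is small relative to the sample size $n$ (Diaconis and Freedman 1987). On the whole residual space they are mutually singular.

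Existing theory does not settle the question. The asymptotic results of Li, Liu and Lin treat the covariance as known. They also assume that the $p$ scores have positive variances and are $M_p$-dependent with $M_p=p^{o(1)}$. The covariance then has rank at least $p/(M_p+1)$, which forces $n\ge p^{1-o(1)}$. Their application has 1,860 African American subjects and 55 million variants.

High-dimensional central limit theorems (Chernozhukov, Chetverikov and Kato 2017) give approximate control for restricted classes of acceptance regions. For a single kernel test, Chen et al. (2016) found that ignoring the estimation of the variance is conservative in small samples, and proposed a correction. Nayar and Tkocz (2016) compared the tails of sums of spherical and of Gaussian vectors, for Euclidean balls and up to a constant factor. For an arbitrary design at nominal level $\alpha$, the only bound we know is about $2\alpha$. It follows by conditioning on the length of the simulated vector.

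In this paper, we remove the factor two. We prove that if a convex set in $\mathbb R^\nu$ has standard Gaussian measure at least $5/6$, then the uniform distribution on the sphere of radius $\sqrt{\nu-2}$ gives it at least as much mass. It follows that Q-SCAN controls the family-wise error rate in finite samples, with no condition on LD, allele frequencies, window lengths or the number of variants. We then extend the comparison to the radii that correspond to the unbiased and the maximum likelihood estimators of the variance.

Section 2 introduces the model and writes the error rate as a measure on a sphere. Section 3 states the results. Section 4 evaluates two designs that show their limits, and Section 5 discusses what remains open. The proofs are given in the Appendix.

## 2 The Statistical Model and the Monte Carlo Threshold

### 2.1 Score Statistics for a Quantitative Trait

Suppose that
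$$Y=X\beta_0+G\beta+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_n),$$
where $X$ is a fixed $n\times q$ covariate matrix of rank $q$ and $G$ is a fixed $n\times p$ genotype matrix. Put $\nu=n-q$. Let the columns of the $n\times\nu$ matrix $B$ be an orthonormal basis of the residual space. The scores and their estimated covariance are
$$U=\frac{G^TBB^TY}{\sqrt n},\qquad \hat\Sigma=\hat\sigma^2\,\frac{G^TBB^TG}{n},\qquad \hat\sigma^2=\frac{|B^TY|^2}{\nu+\delta}.$$
The choice $\delta=0$ gives the unbiased estimator of $\sigma^2$ under the null model, and $\delta=q$ gives the maximum likelihood estimator. The choice $\delta=-2$ makes $1/\hat\sigma^2$ unbiased for $1/\sigma^2$.

The scan statistic of a window $I$ is
$$Q(I)=\frac{\sum_{i\in I}U_i^2-\operatorname{tr}\hat\Sigma_I}{\sqrt{2\operatorname{tr}\hat\Sigma_I^2}}.$$
We allow any finite collection of windows with $\hat\Sigma_I\ne0$. The threshold $h_\alpha$ is the $1-\alpha$ quantile of $\max_IQ(I)$ when $\hat\Sigma$ is held fixed and $U$ is drawn from $N(0,\hat\Sigma)$. It does not depend on $\hat\sigma$. With $\mu=\mathrm EU$, the family-wise error rate is
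$$\mathrm{FWER}=\mathbb P\{Q(I)>h_\alpha\text{ for some window }I\text{ with }\mu_I=0\}.$$
Signals may be present elsewhere in the genome, so control of this quantity is control in the strong sense.

### 2.2 The Family-Wise Error Rate as a Measure on a Sphere

Put $W=B^TY/\hat\sigma$ and $A_I=B^TG_IG_I^TB$. No window exceeds the threshold exactly when $W$ belongs to
$$K=\Big\{w\in\mathbb R^\nu:\ w^TA_Iw\le\operatorname{tr}A_I+h_\alpha\sqrt{2\operatorname{tr}A_I^2}\ \text{ for all }I\Big\}.\tag{1}$$
This set is closed, convex and symmetric about the origin. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^\nu$, and let $\omega_y$ be the uniform distribution on the sphere $\{|w|^2=y\}$. Then
$$\gamma(K^c)=\alpha,\qquad \mathrm{FWER}\le\omega_{\nu+\delta}(K^c),\tag{2}$$
with equality under the global null.

The first statement is the definition of $h_\alpha$. For the second, write $B^TY=\sigma(g+\zeta)$ with $g\sim\gamma$ and $\zeta$ fixed. If $\mu_I=0$, then $A_I\zeta=0$, so
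$$W^TA_IW=(\nu+\delta)\,\frac{g^TA_Ig}{|g+\zeta|^2}.$$
These numerators depend only on the component of $g$ orthogonal to $\zeta$. Given that component, $|g+\zeta|^2$ is stochastically at least as large as $|g|^2$. Replacing the denominator by $|g|^2$ and restoring the other windows gives (2).

## 3 Finite-Sample Properties of the Threshold

In this section, we compare the two measures in (2) for general convex sets. We first treat $\delta=-2$, and then the more familiar estimators. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put $z_a=\Phi^{-1}(1-a)$.

### 3.1 Error Control at Every Sample Size

**Theorem 1.** *Let $\nu\ge3$, and let $K\subset\mathbb R^\nu$ be closed and convex with $\gamma(K^c)\le1/6$. Then*
$$\omega_{\nu-2}(K^c)\le\gamma(K^c).$$
*Consequently, Q-SCAN with $\delta=-2$ has $\mathrm{FWER}\le\alpha$ for every $\alpha\le1/6$, every genotype matrix and every collection of windows.*

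Only the convexity of $K$ is used. The theorem therefore also applies to the mean scan, to weighted quadratic scans, to single-variant analysis, and to the minimum $p$-value of any family of burden and kernel tests. Section 4 shows that $\nu-2$ cannot be replaced by $\nu-1$.

### 3.2 The Unbiased and the Maximum Likelihood Estimators

At conventional levels, the usual variance estimator needs no modification.

**Theorem 2.** *Let $\nu\ge1500$, and let $K\subset\mathbb R^\nu$ be closed, convex and symmetric about the origin, with $\gamma(K^c)\le0.05$. Then*
$$\omega_\nu(K^c)\le\gamma(K^c).$$
*Consequently, Q-SCAN with $\delta=0$ has $\mathrm{FWER}\le\alpha$ for every $\alpha\le0.05$, every genotype matrix and every collection of windows.*

This range includes the sample of 1,860 subjects mentioned above and all the sample sizes in the simulations of Li, Liu and Lin.

For a general $\delta$, let $r(K)$ be the radius of the largest ball about the origin contained in $K$. If $\gamma(K^c)=\alpha<1/2$, comparison with the half-spaces containing $K$ gives $r(K)\ge z_\alpha$. If $K$ is symmetric, comparison with slabs gives $r(K)\ge z_{\alpha/2}$.

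**Theorem 3.** *For every $\delta\in\mathbb R$ and $\eta\in(0,1/2)$ there is a constant $\nu_0(\delta,\eta)$ with the following property. Let $\nu\ge\nu_0$, let $K\subsetneq\mathbb R^\nu$ be closed and convex, and put $\alpha=\gamma(K^c)$. If*

*(i) $\alpha\le1/2-\eta$, and*

*(ii) $r(K)\,z_\alpha\ge3+2\delta+\eta$,*

*then $\omega_{\nu+\delta}(K^c)\le\alpha$.*

The conclusion has no remainder term, and $\nu_0$ does not depend on $K$. Three cases are of interest.

For $\delta=-2$, condition (ii) holds automatically. Theorem 1 thus extends to every fixed level below $1/2$ once $\nu$ is large.

For $\delta=0$, condition (ii) covers all convex sets at levels below $1-\Phi(\sqrt3)\approx0.0416$, and this bound is sharp. It covers all symmetric convex sets at levels up to $0.057$.

For the maximum likelihood estimator, note that when $h_\alpha\ge0$ the set (1) satisfies
$$r(K)^2\ge\min_I\frac{\operatorname{tr}\hat\Sigma_I}{\lambda_{\max}(\hat\Sigma_I)}.$$
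Li, Liu and Lin assume that the score variances are bounded below, the eigenvalues within windows are bounded above, and the shortest window length tends to infinity. The ratio then tends to infinity. Each simulated $Q(I)$ is also asymptotically normal, so $h_\alpha>0$ eventually. Hence, for fixed $q$ and $\alpha<1/2$, their procedure is eventually conservative, without any assumption on $p$ or on the dependence between windows.

## 4 Error Rates for Two Special Designs

### 4.1 A Single Variant

Under $\omega_\nu$, the first coordinate has density proportional to $(1-x^2/\nu)^{(\nu-3)/2}$. Uniformly on bounded intervals, this density equals
$$\varphi(x)\Big\{1-\frac{x^4-6x^2+3}{4\nu}\Big\}+O(\nu^{-2}).$$
Integrating and rescaling, we obtain for fixed $x>0$
$$\omega_{\nu+\delta}(w_1>x)-\gamma(w_1>x)=\frac{x\varphi(x)}{4\nu}\,(3+2\delta-x^2)+O(\nu^{-2}).\tag{3}$$

The half-space $\{w_1\le x\}$ has $r(K)z_\alpha=x^2$. Thus, whenever the constant $3+2\delta$ in Theorem 3 is positive, it cannot be reduced. Since $z_{1/6}<1$, formula (3) also shows that Theorem 1 is false with $\nu-1$ in place of $\nu-2$.

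For Q-SCAN with one variant, or with perfectly correlated variants, $K$ is a slab with $x=z_{\alpha/2}$. The excess error rate is twice (3). For large $\nu$, the unbiased estimator is therefore anticonservative at every fixed level above $2\{1-\Phi(\sqrt3)\}\approx0.0833$. The maximum likelihood estimator with $q=1$ is anticonservative at level $0.05$, because $z_{0.025}^2<5$. Some condition on the design is thus necessary for that estimator.

### 4.2 One Long Window

Suppose there is one window, containing $L$ variants whose residual genotypes are orthonormal. Under the global null, $W^TA_IW/(\nu+\delta)$ has a beta distribution with parameters $L/2$ and $(\nu-L)/2$. If $L/\nu\to\rho\in(0,1)$, the normal approximation gives
$$\mathrm{FWER}\to1-\Phi\big(z_\alpha/\sqrt{1-\rho}\big).$$
At $\alpha=0.05$ the limit is $0.041$ for $\rho=0.1$ and $0.010$ for $\rho=0.5$. The threshold is therefore not exact in general, even asymptotically. For $\alpha>1/2$ the limit exceeds $\alpha$, so no fixed $\delta$ works at those levels.

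## 5 Discussions

We have shown that, for a normal trait, the Gaussian Monte Carlo threshold controls the family-wise error rate for every design. The results concern the exact quantile $h_\alpha$, but simulation error is easy to include. If the threshold is the $j$th largest of $M$ simulated maxima, its Gaussian tail probability $T$ has a $\mathrm{Beta}(j,M+1-j)$ distribution and is independent of $Y$. Theorem 1 then gives $\mathrm{FWER}\le j/(M+1)+\mathbb P(T>1/6)$. For $M=2000$ and $j=100$, Hoeffding's inequality puts the last term below $10^{-23}$.

With individual-level data, one can obtain an exact test of the global null by rescaling each simulated residual vector to the sphere. This is a rotation test (Langsrud 2005). Our results show that omitting this step, as is usual when working from $\hat\Sigma$ alone, costs power but not validity.

Several questions remain open. For symmetric sets, $\delta=0$ and large $\nu$, the range of valid levels ends between $0.057$ and $0.0833$. We have not determined the endpoint, nor whether Theorem 2 holds for $\nu<1500$. The argument also relies on the rotational symmetry of the errors, and does not cover binary or rank-transformed traits.

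## Appendix

We pass from the Gaussian measure to the sphere through projections of higher-dimensional spheres, removing two dimensions at a time. We use three published facts.

**(F1)** If $V$ has a log-concave density and $K$ is convex, then $s\mapsto\mathbb P(V\in sK)$ is log-concave on $(0,\infty)$ (Prékopa 1973).

**(F2)** Let $\omega$ be the uniform distribution on a sphere of radius $R$ in $\mathbb R^m$, $m\ge3$. If $A_t$ is the geodesic $t$-neighborhood of a Borel set $A$, then $\Phi^{-1}\{\omega(A_t)\}\ge\Phi^{-1}\{\omega(A)\}+t\sqrt{m-2}/R$ (Bakry and Ledoux 1996).

**(F3)** $\mathbb P(\chi^2_m\ge m-2)\ge1/2$ for $m\ge3$ (Groeneveld and Meeden 1977).

Throughout, $g\sim N(0,I_\nu)$. Let $H_k$ be the distribution function of a gamma variable $\Gamma_k$ with shape $k$ and scale one, with $H_k^{-1}(0)=0$. We begin with two lemmas.

The first is a gamma version of the inequality of Ehrhard (1983), and for $k=1$ it reduces to Prékopa's theorem. Its proof adapts the maximum principle of Borell (2003); see van Handel (2018) for the use of distribution functions other than $\Phi$. The quadratic penalty plays the same role as in Maurey (1991).

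**Lemma 1.** *Let $k\ge1$, and let $f:\mathbb R^\nu\times\mathbb R\to\mathbb R$ be convex. Then*
$$s\mapsto H_k^{-1}\Big[\mathrm E\,H_k\big\{f(g,s)-|g|^2/2\big\}\Big]$$
*is convex.*

**Proof.** By continuity it suffices to prove midpoint convexity. Let $s_0=(s_1+s_2)/2$ and $u(x,s)=\{f(x,s)-|x|^2/2\}_+$. The function $u+|x|^2/2=\max(f,|x|^2/2)$ is convex. Hence the functions $u_i=u(\cdot,s_i)$ satisfy
$$u_0(x)\le\tfrac12u_1(x+d)+\tfrac12u_2(x-d)+\tfrac12|d|^2\quad\text{for all }x,d.\tag{A.1}$$

Fix $\epsilon,A,R>0$. Replace $u_0$ by $\epsilon+\min(u_0,A)$, and replace $u_i$ by $\epsilon+\min\{u_i+(|x|-R)_+,3A\}$ for $i=1,2$. Inequality (A.1) is preserved, because it is trivial whenever the cap $3A$ is reached. For $0\le t\le1$, define
$$v_i(t,x)=H_k^{-1}\big[\mathrm E\,H_k\{u_i(x+\sqrt t\,g)\}\big].$$
These functions are continuous, take values in $[\epsilon,\epsilon+3A]$, and are smooth for $t>0$. Moreover $v_0\le\epsilon+A$, while $v_1,v_2\to\epsilon+3A$ uniformly in $t$ as $|x|\to\infty$. Since $H_k(v_i)$ solves the heat equation and $H_k''(v)/H_k'(v)=(k-1)/v-1$,
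$$\partial_tv_i=\frac12\Delta v_i+\frac12\Big(\frac{k-1}{v_i}-1\Big)|\nabla v_i|^2.$$

Fix $t_1<1$, and for $0\le t\le t_1$ put
$$C(t,x,d)=v_0(t,x)-\tfrac12v_1(t,x+d)-\tfrac12v_2(t,x-d)-\frac{|d|^2}{2(1-t)}-\epsilon t.$$
We have $C\le0$ at $t=0$, and $C<0$ when $|x|+|d|$ is large. Suppose $C$ is positive somewhere. It then has a positive maximum at a point with $t>0$, where $\partial_tC\ge0$ and $\Delta_xC\le0$.

Let $w_0,w_1,w_2$ be the gradients of $v_0,v_1,v_2$ at the corresponding three points. The equations $\nabla_xC=\nabla_dC=0$ give
$$w_0=\frac{w_1+w_2}2,\qquad\frac{w_2-w_1}2=\frac d{1-t}.$$
At this point,
$$2\partial_tC=\Delta_xC+(k-1)\Big[\frac{|w_0|^2}{v_0}-\frac{|w_1|^2}{2v_1}-\frac{|w_2|^2}{2v_2}\Big]+\Big[\frac{|w_1|^2+|w_2|^2}2-|w_0|^2-\frac{|d|^2}{(1-t)^2}\Big]-2\epsilon.$$
The second bracket is zero. The first is nonpositive, because $v_0>(v_1+v_2)/2$ and $(w,v)\mapsto|w|^2/v$ is convex. Thus $\partial_tC<0$, a contradiction.

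Hence $C\le0$. Set $x=d=0$, and let $t_1\uparrow1$, $R\to\infty$, $A\to\infty$ and $\epsilon\downarrow0$ in turn. $\square$

For $0<a<1$, define $b_k(a)=H_k''(u)/H_k'(u)^2$, where $u=H_k^{-1}(a)$.

**Lemma 2.** *Let $k\ge2$ and $0<a<1/2$. Then*
$$b_k(a)\,\varphi(z_a)\ge z_a(1-1/k)-k^{-1/2}$$
*whenever the right side is nonnegative. In addition, $b_k(a)\ge0$ for $a\le1/6$.*

**Proof.** We first show that $T(x)=\Phi^{-1}\{H_k(e^x)\}$ is convex, a comparison of the type studied by van Zwet (1964). Let $\ell$ be a tangent line of $T$, and put $\Lambda(x)=H_k(e^x)-\Phi\{\ell(x)\}$. The zeros of $\Lambda'$ are those of $kx-e^x+\ell(x)^2/2+c$ for a constant $c$. This function has a negative third derivative, so it has at most three zeros, counted with multiplicity.

Since $\Lambda(\pm\infty)=0$, Rolle's theorem leaves at most two zeros for $\Lambda$, and the point of tangency accounts for both. Thus $\Lambda$ does not change sign. It is positive near $-\infty$, where $H_k(e^x)$ decays only exponentially. Therefore $T\ge\ell$, and $T$ is convex.

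Logarithmic differentiation of $\varphi(T)T'=e^xH_k'(e^x)$ now gives
$$k-e^x=-TT'+T''/T'\ge-TT'.\tag{A.2}$$
Write $z=z_a$ and $u=H_k^{-1}(a)$, so that $T(\log u)=-z$. By (A.2), $0<T'(\log u)\le(k-u)/z$. Integrating (A.2) from $\log u$ to the zero of $T$ gives
$$\frac{z^2}2\le\int_u^k\frac{k-t}{t}\,dt\le\frac{(k-u)^2}{2u}.$$
Hence $k/(k-u)=1+u/(k-u)\le1+\sqrt k/z$, that is,
$$z\Big(1-\frac1{k-u}\Big)\ge z(1-1/k)-k^{-1/2}.$$
If the right side is nonnegative, then $k-u\ge1$, and
$$b_k(a)\varphi(z)=\frac{k-1-u}{T'(\log u)}\ge z\Big(1-\frac1{k-u}\Big).$$
This proves the first claim.

Since $z_{1/6}>0.96$, the second claim follows for $k\ge3$. For $k=2$ it follows from $H_2(1)=1-2/e>1/6$, because $H_2''>0$ on $(0,1)$. $\square$

### Interpolation Between the Gaussian Measure and the Sphere

Let $K$ be closed and convex, and suppose it contains the ball of radius $r>0$ about the origin. Its gauge $\|x\|_K=\inf\{t>0:x\in tK\}$ is a finite convex function. For $k\ge0$, put $N_k=\nu+2k$ and
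$$S_k^2=|g|^2+2\Gamma_k,\qquad V_k=g/S_k,\qquad\psi_k(y)=\mathbb P(\sqrt y\,V_k\notin K),$$
where $\Gamma_k$ is independent of $g$ and $\Gamma_0=0$. Then $S_k^2\sim\chi^2_{N_k}$ is independent of $V_k$. The vector $V_k$ is the projection to $\mathbb R^\nu$ of a uniform point on the unit sphere in $\mathbb R^{N_k}$.

Each $\psi_k$ is nondecreasing and left-continuous, and
$$\psi_0(y)=\omega_y(K^c),\qquad\gamma(K^c)=\mathrm E\,\psi_k(S_k^2)\ge\psi_k(y)\,\mathbb P(\chi^2_{N_k}\ge y).\tag{A.3}$$
By the law of large numbers and $\gamma(\partial K)=0$,
$$\psi_k(y_k)\to\gamma(K^c)\quad\text{if }k\to\infty\text{ and }y_k/N_k\to1.\tag{A.4}$$

In a step from $k$ to $k-1$ we write $N=N_{k-1}$. The vector $V_k$ is distributed as $V_{k-1}$ times the square root of an independent $\mathrm{Beta}(N/2,1)$ variable. Hence
$$\psi_k(y)=\frac N2\,y^{-N/2}\int_0^y\psi_{k-1}(t)\,t^{N/2-1}\,dt,$$
and, with $\psi_k'$ denoting the left derivative,
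$$\psi_{k-1}(y)=\psi_k(y)+\frac{2y}N\,\psi_k'(y).\tag{A.5}$$
In particular, $\psi_1$ is locally Lipschitz, and $\psi_k'$ is locally Lipschitz for $k\ge2$.

The right side of (A.5) is a value of a tangent to $\psi_k$. The next lemma bounds it using convexity. When $\theta=0$, expressions involving $1/\theta$ are understood as limits.

**Lemma 3.** *Let $k\ge2$, $\theta\ge-1/2$, $y>0$ and $y^*=y(1+2\theta/N)^{1/\theta}$. Suppose that $\psi_k(y^*)\le\alpha<1/2$ and that one of the following holds:*

*(a) $\theta=-1/2$ and $\alpha\le1/6$;*

*(b) $\displaystyle 2\theta+1\le\frac{N^{3/2}}{(N+2)\sqrt{y^*}}\;r\,\big\{z_\alpha(1-1/k)-k^{-1/2}\big\}$.*

*Then $\psi_{k-1}(y)\le\psi_k(y^*)$.*

**Proof.** If $\psi_k(y)=0$, then $\psi_{k-1}(y)=0$ by (A.5). We may therefore assume that $0<\psi_k\le\alpha$ on $[y,y^*]$.

Let $F$ be the distribution function of $\|V_k\|_K$, so that $F(s)=1-\psi_k(s^{-2})$ for $s>0$. Fix $t\in(y,y^*)$ at which $\psi_k''$ exists, and put
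$$s=t^{-1/2},\qquad a=\psi_k(t),\qquad D=sF'(s)=2t\psi_k'(t)\ge0.$$
For real $\epsilon$, define
$$J(\epsilon)=\mathbb P(\|g\|_K>sS_k+\epsilon)=1-\mathrm E\,F(s+\epsilon/S_k).$$
Conditioning on $g$ shows that
$$J(\epsilon)=\mathrm E\,H_k\Big\{\frac{(\|g\|_K-\epsilon)_+^2}{2s^2}-\frac{|g|^2}2\Big\}.$$
The function $(\|x\|_K-\epsilon)_+^2$ is jointly convex in $(x,\epsilon)$. By Lemma 1, $H_k^{-1}\circ J$ is convex.

Since $F$ is bounded and $F'$ is Lipschitz near $s$, the ratio $|F(s+x)-F(s)-xF'(s)|/x^2$ is bounded over all $x\neq0$. Dominated convergence gives
$$J(\epsilon)=a-\epsilon F'(s)\,\mathrm ES_k^{-1}-\tfrac12\epsilon^2F''(s)\,\mathrm ES_k^{-2}+o(\epsilon^2).$$
The coefficient of $\epsilon^2$ in the expansion of $H_k^{-1}\circ J$ is nonnegative. This says that
$$-F''(s)\,\mathrm ES_k^{-2}\ge b_k(a)\,F'(s)^2\,(\mathrm ES_k^{-1})^2.$$

In both cases $b_k(a)\ge0$, by Lemma 2. Also $\mathrm ES_k^{-2}=1/N$, and $(\mathrm ES_k^{-1})^2\ge1/(N+2)$ by Jensen's inequality. The chain rule gives $-s^2F''(s)=4t^2\psi_k''(t)+3D$. Thus
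$$4t^2\psi_k''(t)\ge D\Big\{\frac N{N+2}\,b_k(a)\,D-3\Big\}.\tag{A.6}$$

We next bound $D$ from below. By convexity, $(1+\epsilon)K$ contains the $\epsilon r$-neighborhood of $K$. Apply (F2) to the intersection of $K\times\mathbb R^{2k}$ with the sphere of radius $\sqrt t$ in $\mathbb R^{N+2}$. This gives
$$F\{(1+\epsilon)s\}\ge\Phi\big(z_a+\epsilon r\sqrt{N/t}\big)\quad\text{for }\epsilon>0,$$
and hence $D\ge r\sqrt{N/y^*}\,\varphi(z_a)$.

In case (b), this bound and Lemma 2 show that the braces in (A.6) are at least $2\theta-2$. In case (a), the same follows from $b_k(a)\ge0$. Therefore $t\psi_k''(t)\ge(\theta-1)\psi_k'(t)$ almost everywhere, so $t^{1-\theta}\psi_k'(t)$ is nondecreasing on $[y,y^*]$. Integrating and using (A.5),
$$\psi_k(y^*)\ge\psi_k(y)+y\psi_k'(y)\,\frac{(y^*/y)^\theta-1}\theta=\psi_{k-1}(y).\qquad\square$$

The last steps, next to the sphere, use log-concavity instead.

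**Lemma 4.** *Let $k\ge1$ and $0<y<y^*$, and put*
$$\xi=\frac{\psi_{k-1}(y)-\psi_k(y)}{1-\psi_k(y)},\qquad\tau=N\big(1-\sqrt{y/y^*}\big).$$
*Then $0\le\xi\le\psi_{k-1}(y)$, and the following hold.*

*(a) If $\xi<1$ and $\tau\ge1+\xi/\{2(1-\xi)\}$, then $\psi_{k-1}(y)\le\psi_k(y^*)$.*

*(b) $\gamma(K^c)\ge(1-e^{-\tau\xi})\,\mathbb P(\chi^2_{N+2}\ge y^*)$.*

**Proof.** The density of $V_k$ is proportional to $(1-|x|^2)^{k-1}$ on the unit ball. Thus $\psi_k(y)<1$, and $F(s)=1-\psi_k(s^{-2})$ is log-concave by (F1). By (A.5), $\xi\ge0$, and the right derivative of $\log F$ at $s=y^{-1/2}$ is $N\xi/s$. The tangent inequality for $\log F$ and the definition of $\xi$ give
$$1-\psi_k(y^*)\le\{1-\psi_k(y)\}e^{-\tau\xi},\qquad1-\psi_{k-1}(y)=\{1-\psi_k(y)\}(1-\xi).$$
The second relation gives $\xi\le\psi_{k-1}(y)$. Part (a) follows from $-\log(1-\xi)\le\xi+\xi^2/\{2(1-\xi)\}$. Part (b) follows from the first relation and (A.3). $\square$

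### Control of the Family-Wise Error Rate

By (2), it suffices to prove the statements about convex sets. We may assume that $K\ne\mathbb R^\nu$. Put $\alpha=\gamma(K^c)$ and $r=r(K)$.

Keep these two numbers fixed and replace $K$ by $(1+\epsilon)K$. The new set still contains the ball of radius $r$, and its complement has Gaussian measure strictly less than $\alpha$. It is enough to prove $\psi_0(\nu+\delta)\le\alpha$ for the new set and then let $\epsilon\downarrow0$.

In each proof we choose numbers $y_k$ with $y_k/N_k\to1$. By (A.4), $\psi_k(y_k)\le\alpha$ for all large $k$. We carry this inequality down to $k=0$ by induction.

**Proof of Theorem 1.** Take $y_k=N_k-3/2$ for $k\ge1$. Since
$$(N+\tfrac12)(1-1/N)^2=N-\tfrac32+\frac1{2N^2},$$
we have $y_{k-1}(1-1/N)^{-2}\le y_k$ for $k\ge2$. Repeated use of Lemma 3(a) gives $\psi_1(\nu+1/2)\le\alpha$.

Now apply Lemma 4 with $k=1$, $y=\nu-2$ and $y^*=\nu+1/2$. By (A.3) and (F3),
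$$\xi\le\psi_0(\nu-2)\le2\alpha\le1/3,$$
so $1+\xi/\{2(1-\xi)\}\le5/4$. On the other hand $\tau\ge5/4$, because $(\nu+\frac12)\{1-5/(4\nu)\}^2\ge\nu-2$. Lemma 4(a) gives $\psi_0(\nu-2)\le\alpha$. $\square$

**Proof of Theorem 2.** Here $z_\alpha\ge1.6448$ and $r\ge z_{\alpha/2}\ge1.9599$. For $k\ge2$, define $\theta_k\in(-1/2,1.11)$ by
$$2\theta_k+1=3.215-\frac{3.22}k-\frac{1.96}{\sqrt k},$$
and put
$$e_k=\log\Big(1+\frac2N\Big)-\frac1{\theta_k}\log\Big(1+\frac{2\theta_k}N\Big)=(\theta_k-1)\int_0^{2/N}\frac{t\,dt}{(1+t)(1+\theta_kt)}.$$
As $N\ge1500$, the denominator lies in $[1,1.003]$. Hence
$$0.214-\frac{3.22}k-\frac{1.96}{\sqrt k}\ \le\ N_{k-1}^2\,e_k\ \le\ 0.215.\tag{A.7}$$

Take $y_k=N_k\exp(\sum_{j>k}e_j)$ for $k\ge1$. Then $y_k=y_{k-1}(1+2\theta_k/N)^{1/\theta_k}$ for $k\ge2$, and the upper bound in (A.7) gives $y_k\le N_k+1=N+3$. With $y^*=y_k$, the right side of condition (b) in Lemma 3 is therefore at least
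$$0.9976\times1.9599\,\{1.6448(1-1/k)-k^{-1/2}\}\ \ge\ 2\theta_k+1.$$
Repeated use of Lemma 3(b) gives $\psi_1(y_1)\le\alpha$.

To bound $y_1$ from below, compare sums with integrals:
$$\sum_{k\ge2}\frac1{N_{k-1}^2}\ge\frac1{2(\nu+2)},\qquad\sum_{k\ge2}\frac1{kN_{k-1}^2}\le\frac1\nu\int_0^\infty\frac{dx}{(x+1)(\nu+2x)}=\frac{\log(\nu/2)}{\nu(\nu-2)},$$
$$\sum_{k\ge2}\frac1{\sqrt k\,N_{k-1}^2}\le\int_0^\infty\frac{dx}{\sqrt x\,(\nu+2x)^2}=\frac{\pi}{2\sqrt2\,\nu^{3/2}}.$$
By (A.7),
$$\nu\sum_{k\ge2}e_k\ge\frac{0.107\,\nu}{\nu+2}-\frac{3.22\log(\nu/2)}{\nu-2}-\frac{2.18}{\sqrt\nu}.$$
The right side is increasing for $\nu\ge1500$ and exceeds $0.036$ at $\nu=1500$. Hence $y_1\ge\nu+2.036$, and $\psi_1(\nu+2.036)\le\alpha$.

For the last step take $k=1$ and $y=\nu$ in Lemma 4. We use $1-(1+x)^{-1/2}\ge x/2-3x^2/8$ to bound $\tau$.

First let $y^*=\nu+\sqrt\nu$, so that $\tau\ge0.49\sqrt\nu$. By Stirling's bound, the density of $\chi^2_{\nu+2}$ is at most $1/(2\sqrt{\pi\nu})$. With (F3), this gives
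$$\mathbb P(\chi^2_{\nu+2}\ge y^*)\ge\frac12-\frac1{2\sqrt\pi}>0.2179.$$
Lemma 4(b) yields $1-\exp(-0.49\sqrt\nu\,\xi)\le0.05/0.2179$. Thus $\xi\le0.54/\sqrt\nu<0.014$.

Next let $y^*=\nu+2.036$, which leaves $\xi$ unchanged. Now $\tau>1.016$, whereas $1+\xi/\{2(1-\xi)\}<1.008$. Lemma 4(a) gives $\psi_0(\nu)\le\alpha$. $\square$

**Proof of Theorem 3.** All constants in this proof depend only on $\delta$ and $\eta$. Define $\theta$ and $c$ by
$$2\theta+1=\max(3+2\delta+\eta/2,\,0),\qquad c=\delta+\eta/8.$$
Then $\theta-1-c\ge\eta/8$. By (i), $z_\alpha\ge z_*:=\Phi^{-1}(1/2+\eta)>0$.

For large $k$ and $y^*\le N_k+c$, the right side of condition (b) in Lemma 3 is at least
$$\{1-O(1/\nu)\}\;r z_\alpha\Big(1-\frac1k-\frac1{z_*\sqrt k}\Big).$$
By (ii), there is an integer $k_0\ge1$ such that this is at least $2\theta+1$ for all $k>k_0$ and all large $\nu$. Take
$$y_k=N_k+\delta+\frac\eta8\min(k/k_0,1),\qquad k\ge0.$$
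For $k>k_0$ and large $\nu$,
$$y_{k-1}\Big(1+\frac{2\theta}N\Big)^{1/\theta}=N+2+c-\frac{2(\theta-1-c)}N+O(N^{-2})\le y_k.$$
Repeated use of Lemma 3(b) gives $\psi_{k_0}(y_{k_0})\le\alpha$.

For $1\le k\le k_0$, apply Lemma 4 with $y=y_{k-1}$. First let $y^*=y+\eta\sqrt\nu$. As $\nu\to\infty$, we have $\tau\sim\eta\sqrt\nu/2$ and
$$\mathbb P(\chi^2_{N+2}\ge y^*)\to1-\Phi(\eta/\sqrt2)>\frac{1-\eta}2.$$
By (i) and Lemma 4(b), $1-e^{-\tau\xi}\le(1-2\eta)/(1-\eta)$ for large $\nu$. Hence $\xi=O(\nu^{-1/2})$, uniformly in $K$.

Next let $y^*=y_k$, for which $\tau\to1+\eta/(16k_0)$. For large $\nu$, Lemma 4(a) gives $\psi_{k-1}(y_{k-1})\le\psi_k(y_k)$. After $k_0$ such steps we obtain $\psi_0(\nu+\delta)\le\alpha$. $\square$
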